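# Entrywise Accuracy of Smoothing for Structured Sparse Learning: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods replace each term of a structured penalty by an approximation with parameter $\mu$. Their theory requires $\mu$ to be inversely proportional to the number of terms, yet experiments use one value at every problem size. We determine when the size matters, measuring the error coefficient by coefficient.

For the denoising loss and sums of copies of a fixed seminorm, with bounded overlap, weights and data, there are only two cases. In the first, the seminorm is linear once the signs and the order of the magnitudes of its arguments are fixed, as for signed graph fusion and $\ell_\infty$ groups. Smoothing then moves each of the $J$ coefficients by $O(\sqrt{\mu\log J})$. The smoothing proximal gradient method reaches entrywise accuracy $\delta$ in $O(\delta^{-1}\sqrt{\log J}\,\log(J/\delta))$ iterations, compared with the standard accelerated bound $O(\sqrt J/\delta)$. On large graphs of degree three, the bias bound is sharp, and the iteration bound is optimal among local methods up to a factor $\sqrt{\log J}$.

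For every other seminorm, some instance with polynomially many variables in $1/\mu$ has constant bias. The overlapping $\ell_1/\ell_2$ group lasso belongs to this second case, and local methods can need $\Omega(J^{1/4})$ rounds on it. The positive results extend to diagonally dominant losses. They also extend to noisy regression with an i.i.d. Gaussian design, a data-independent penalty and a sample size proportional to $J$, with a ridge term if the samples do not outnumber the variables by a constant factor.

## 1 Introduction

Structured penalties encode prior knowledge about which regression coefficients should vanish together or take similar values. Two standard examples are the overlapping group lasso [15] and the graph-guided fused lasso [16]. Neither has a closed-form proximal operator. Chen, Lin, Kim, Carbonell and Xing [8] wrote both in the form $\max_{\alpha\in\mathcal Q}\alpha^\top C\beta$, applied Nesterov's smoothing [18], and obtained one simple accelerated method for both.

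Their guarantee requires $\mu=\epsilon/(2D)$, where $2D$ is the number of groups or edges. The iteration bound therefore grows polynomially with the size of the structure. Their experiments instead fix $\mu=10^{-4}$ at all sizes. An objective bound shows that a fixed $\mu$ controls the *average* squared error of the coefficients. Variable selection, however, depends on individual coefficients, and that bound allows the errors of all the terms to accumulate in one of them.

In this paper, we decide when such accumulation occurs. The answer separates the two penalties that the dual formulation unifies. Call a penalty term *order-linear* if it is linear once the signs of its arguments and the order of their absolute values are fixed. Fusion terms are order-linear, and Euclidean norms of two or more variables are not. With overlap, weights and data bounded, our results are as follows.

(a) For order-linear penalties and diagonally dominant losses, including denoising, the smoothing errors have a sub-Gaussian tail across coefficients, independently of the problem size. The largest error is $O(\sqrt{\mu\log J})$ (Theorem 1). A similar bound on the largest error holds for Gaussian designs in the proportional regime (Theorem 2).

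(b) In these settings, the method of [8], with a larger $\mu$ and constant momentum, computes every coefficient to accuracy $\delta$ in $O(\delta^{-1}\log^{3/2}(J/\delta))$ iterations (Theorem 3). On large graphs of degree three, local methods can need $\Omega(\delta^{-1}\log J)$ rounds (Theorem 4).

(c) Order-linearity is necessary. Copies of any other seminorm can be arranged to give constant denoising bias with $\mu^{-O(1)}$ variables. Together with fusion edges, they force local methods to use polynomially many rounds (Theorem 5).

(d) For the overlapping group lasso, one coefficient can carry a bias of order $\sqrt{\mu D}$, even with groups of size at most two. Thus the scaling $\mu\propto1/D$ in [8] is necessary in the worst case. Local methods can need $\Omega(J^{1/4})$ rounds without any fusion edges (Theorem 6).

## 2 Preliminary

We consider the problem

$$\min_{\beta\in\mathbb R^J}\ g(\beta)+\Omega(\beta)+\lambda\|\beta\|_1,\qquad \Omega=\sum_b\Omega_b,\qquad \Omega_b(\beta)=\max_{\alpha\in\mathcal Q_b}\alpha^\top C_b\beta. \tag{1}$$

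The loss $g$ is convex and differentiable, and $\lambda\ge0$. Each $\mathcal Q_b$ is a symmetric compact convex subset of a Euclidean unit ball. We call $\Omega_b$ a *block*, and write $S_b\neq\emptyset$ for the set of nonzero columns of $C_b$. The matrix $C$ stacks the $C_b$. Define

$$\Delta=\max_j\#\{b:j\in S_b\},\qquad \Lambda=\max_j\sum_b\Omega_b(e_j).$$

We call $\Delta$ the *overlap*. There are at most $\Delta J$ blocks.

**[1] Overlapping Group Lasso Penalty.** Here $\Omega_b(\beta)=w_b\|\beta_{S_b}\|_2$ and $\mathcal Q_b$ is the unit $\ell_2$ ball. Taking the unit $\ell_1$ ball instead gives the $\ell_1/\ell_\infty$ penalty.

**[2] Graph-guided Fusion Penalty.** Here $\Omega_b(\beta)=w_b|\beta_i\pm\beta_j|$ for an edge $b=(i,j)$, and $\mathcal Q_b=[-1,1]$. The overlap is the maximum degree.

The smooth approximation of [8, 18] is

$$f_\mu(\beta)=\sum_b\max_{\alpha\in\mathcal Q_b}\Big(\alpha^\top C_b\beta-\frac\mu2\|\alpha\|_2^2\Big).$$

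Its gradient is $\sum_bC_b^\top\alpha_b(\beta)$, where $\alpha_b(\beta)$ is the projection of $C_b\beta/\mu$ onto $\mathcal Q_b$. This gradient is $\|C\|^2/\mu$-Lipschitz. We put $f_0=\Omega$.

Let $\beta^*$ solve (1), and let $\beta^\mu$ solve (1) with $f_\mu$ in place of $\Omega$. The *bias* is $u=\beta^\mu-\beta^*$.

**Definition 1.** A seminorm on $\mathbb R^k$ is *order-linear* if it is linear on every chamber

$$\{x:\ s_1x_{\pi(1)}\ge s_2x_{\pi(2)}\ge\dots\ge s_kx_{\pi(k)}\ge0\},$$

where $\pi$ is a permutation and $s\in\{\pm1\}^k$. A penalty is order-linear if all its blocks are.

Examples are $|x_1\pm x_2|$, $\|x\|_\infty$, $\max_ix_i-\min_ix_i$ and sorted $\ell_1$ norms. Such functions are the Lovász extensions of symmetric bisubmodular functions; see [1] for the submodular case. Non-examples are $\|x\|_p$ for $1<p<\infty$ and $k\ge2$, and the second difference $|x_1-2x_2+x_3|$.

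A twice continuously differentiable loss is *$m$-dominant* if its Hessian satisfies $H_{jj}-\sum_{i\ne j}|H_{ij}|\ge m>0$ for every $j$ at every point. Such a loss is $m$-strongly convex. The *denoising loss* $\frac12\|\beta-v\|_2^2$, which defines the proximal operator, is $1$-dominant.

Two variables are adjacent if they share a block, and $\operatorname{dist}$ is the resulting distance. A denoising method is *$t$-local*, or uses $t$ rounds, if its output at $j$ depends only on the penalty and on the $v_i$ with $\operatorname{dist}(i,j)\le t$. The smoothing, dual gradient and primal–dual methods with data-independent step sizes are $O(t)$-local after $t$ iterations.

## 3 Entrywise Accuracy of Smoothing

The usual error bound pairs the optimality conditions with $u$. We show that order-linearity allows us to pair them with any odd increasing function of $u$. The function $\sinh$ then controls the largest coordinate.

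### 3.1 An Inequality for One Block

Scalar functions act on vectors entry by entry.

**Lemma 1.** *Let $x,y\in\mathbb R^J$, $u=y-x$, $\xi^*\in\partial\Omega_b(x)$ and $\xi=C_b^\top\alpha_b(y)$. Then $(\xi^*-\xi)^\top u\le\mu/4$. If $\Omega_b$ is order-linear, then*

$$(\xi^*-\xi)^\top p(u)\le\mu/4$$

*for every odd, nondecreasing, 1-Lipschitz function $p$. In particular, for $\theta>0$,*

$$(\xi^*-\xi)^\top\sinh(\theta u)\le\frac{\mu\theta}4\sum_{j\in S_b}\cosh(\theta u_j). \tag{2}$$

*Proof.* Put $\alpha=\alpha_b(y)$. For $\alpha'\in\mathcal Q_b$, the projection inequality gives

$$(\alpha'-\alpha)^\top C_by\le\mu(\alpha'-\alpha)^\top\alpha\le\mu(\|\alpha\|_2-\|\alpha\|_2^2)\le\mu/4.$$

Hence $\Omega_b(y)-\xi^\top y\le\mu/4$.

Let $h=p(u)$ and $h'=u-p(u)$. We claim that

$$\Omega_b(x+h)+\Omega_b(x+h')\le\Omega_b(x)+\Omega_b(y). \tag{3}$$

If $p$ is the identity, this holds trivially for every block.

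Now let $\Omega_b$ be order-linear. The walls of the chambers have normals $a\in\{e_i,\ e_i\pm e_j\}$. Both $p$ and $\mathrm{id}-p$ are odd and nondecreasing, so $(a^\top h)(a^\top h')\ge0$ for each such $a$.

For almost every $z$, the segment from $z$ to $z+h'$ has its endpoints off the walls and crosses walls one at a time. At a crossing, the jump of the gradient is parallel to $a$, by continuity of $\Omega_b$. By convexity, it is a nonnegative multiple of $(a^\top h')a$. Its inner product with $h$ is therefore nonnegative. So the Lipschitz function $z\mapsto\Omega_b(z+h')-\Omega_b(z)$ has a nonnegative derivative along $h$ almost everywhere. It is thus nondecreasing along $h$, which proves (3).

Since $\xi^\top z\le\Omega_b(z)$ for all $z$, and $x+h'=y-h$, inequality (3) gives

$$(\xi^*-\xi)^\top h\le\Omega_b(x+h)-\Omega_b(x)+\Omega_b(x+h')-\xi^\top y\le\mu/4.$$

For (2), let $U=\max_{j\in S_b}|u_j|$. Take $p(t)=\sinh(\theta t)/(\theta\cosh(\theta U))$ on $[-U,U]$, extended by constants. ∎

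### 3.2 Bias of the Smooth Approximation

Subtracting the two optimality conditions gives

$$\nabla g(\beta^\mu)-\nabla g(\beta^*)+\zeta=\sum_b(\xi_b^*-\xi_b), \tag{4}$$

where $\xi_b^*\in\partial\Omega_b(\beta^*)$ and $\xi_b=C_b^\top\alpha_b(\beta^\mu)$. The vector $\zeta$ is a difference of subgradients of $\lambda\|\cdot\|_1$, so $\zeta_ju_j\ge0$ for all $j$. For any penalty and any $m$-strongly convex loss, pairing (4) with $u$ yields the familiar bound

$$m\|u\|_2^2\le\frac\mu4\,\#\{\text{blocks}\}\le\frac{\mu\Delta J}4. \tag{5}$$

**Lemma 2.** *Let $\Omega$ be order-linear, and put $Z(\theta)=\sum_j\cosh(\theta u_j)$. Suppose that, for some $m>0$, $E\ge0$ and all $\theta>0$,*

$$\big(\nabla g(\beta^\mu)-\nabla g(\beta^*)\big)^\top\sinh(\theta u)\ge mZ'(\theta)-EZ(\theta). \tag{6}$$

*Then, for all $t>0$,*

$$\#\Big\{j:|u_j|\ge\frac Em+t\Big\}\le2J\exp\Big(-\frac{2mt^2}{\mu\Delta}\Big),\qquad \|u\|_\infty\le\frac Em+\sqrt{\frac{\mu\Delta\ln(2J)}{2m}}.$$

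*Proof.* Pair (4) with $\sinh(\theta u)$ and sum (2) over the blocks. This gives $mZ'\le(E+\mu\Delta\theta/4)Z$. Since $Z(0)=J$,

$$Z(\theta)\le J\exp\Big(\frac{E\theta}m+\frac{\mu\Delta\theta^2}{8m}\Big).$$

Each counted coordinate contributes at least $\frac12e^{\theta(E/m+t)}$ to $Z(\theta)$. Taking $\theta=4mt/(\mu\Delta)$ proves the first bound. The second follows because a count smaller than one is zero. ∎

**Theorem 1.** *Let $\Omega$ be order-linear and let $g$ be $m$-dominant. Then, for all $\mu,t>0$,*

$$\frac1J\#\{j:|\beta_j^\mu-\beta_j^*|\ge t\}\le2\exp\Big(-\frac{2mt^2}{\mu\Delta}\Big),\qquad \|\beta^\mu-\beta^*\|_\infty\le\sqrt{\frac{\mu\Delta\ln(2J)}{2m}}.$$

*Proof.* The gradient difference is $Hu$, where $H$ is an average of Hessians and is again diagonally dominant. Write

$$H=H_0+\sum_{i<j}|H_{ij}|\,a_{ij}a_{ij}^\top,\qquad a_{ij}=e_i+\operatorname{sign}(H_{ij})e_j,$$

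where $H_0\succeq mI$ is diagonal. Each product $(a_{ij}^\top u)(a_{ij}^\top\sinh(\theta u))$ is nonnegative. Thus (6) holds with $E=0$. ∎

These bounds do not involve the weights, the signs of the edges or $\lambda$. For an arbitrary loss, they give an entrywise optimality certificate.

**Corollary 1.** *Let $\Omega$ be order-linear, let $g$ be any differentiable convex loss, and let $\beta^\mu$ be a smoothed solution. For every $a>0$ there are a point $\tilde\beta$ and a subgradient $\tilde\xi$ of $\Omega+\lambda\|\cdot\|_1$ at $\tilde\beta$ such that*

$$\|\tilde\beta-\beta^\mu\|_\infty\le a,\qquad \|\nabla g(\beta^\mu)+\tilde\xi\|_\infty\le\frac{\mu\Delta\ln(2J)}{2a}.$$

*Proof.* Put $m=\mu\Delta\ln(2J)/(2a^2)$. The point $\beta^\mu$ is also the smoothed solution for the loss $\nabla g(\beta^\mu)^\top\beta+\frac m2\|\beta-\beta^\mu\|_2^2$. Let $\tilde\beta$ be the exact solution for this loss. Theorem 1 gives the first bound, and the optimality condition for $\tilde\beta$ gives the second. ∎

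**Remark 1.** Good conditioning alone does not control $\|u\|_\infty$. Let $\mathbf 1$ be the indicator of the first $J-1$ coordinates. Take $\Omega=\sum_{j<J}|\beta_j|$, $\lambda=0$, $\mu\le1$ and

$$g(\beta)=\tfrac12\beta^\top H\beta-\big(\tfrac12+\tfrac{3\mu}8\big)\mathbf 1^\top\beta,\qquad H=I+\frac{e_J\mathbf 1^\top+\mathbf 1e_J^\top}{2\sqrt{J-1}}.$$

The eigenvalues of $H$ lie in $[\frac12,\frac32]$. Direct substitution gives $\beta^*=0$ and $\beta^\mu=\frac\mu2\mathbf 1-\frac\mu4\sqrt{J-1}\,e_J$.

### 3.3 Gaussian Designs

A dense random Gram matrix is far from diagonally dominant. Nevertheless, it does not concentrate the bias as in Remark 1.

**Theorem 2.** *Let $X\in\mathbb R^{N\times J}$ have independent $\mathcal N(0,1/N)$ entries, with $J\le\kappa N$. Let $y=X\beta^\natural+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon$ is an independent standard Gaussian vector. Take*

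$$g(\beta)=\tfrac12\|y-X\beta\|_2^2+\tfrac\rho2\|\beta\|_2^2,$$

*with $\rho\ge0$ and either $\kappa<1$ or $\rho>0$. Let $\beta^\natural$, $\lambda$ and the order-linear penalty $\Omega$ be nonrandom. Put $S=\sigma+\lambda+\Lambda+\rho\|\beta^\natural\|_\infty$, and fix $0<\mu\le S^2/\Delta$. With probability at least $1-M/N$,*

$$\|\beta^\mu-\beta^*\|_\infty\le M\,\frac S\sigma\sqrt{\mu\Delta\,\mathcal L},\qquad \mathcal L=\ln\frac{2NS^2}{\mu\Delta},$$

*where $M$ depends only on $\kappa$ and $\rho$.*

*Proof.* Vector norms in this proof are Euclidean, and $M$ may change from line to line.

*Step 1: crude bounds.* Put $m=\rho$ if $\rho>0$, and $m=(1-\sqrt\kappa)^2/4$ otherwise. The largest singular value of $X$ exceeds $1+\sqrt{J/N}+t$ with probability at most $e^{-Nt^2/2}$. For $J<N$, the smallest is below $1-\sqrt{J/N}-t$ with at most the same probability [10]. Hence, with probability at least $1-M/N$,

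$$\|\varepsilon\|\le2\sqrt N,\qquad \|X\|\le M,\qquad X^\top X+\rho I\succeq mI. \tag{7}$$

On this event, the optimality conditions and (5) give

$$\|\beta^*-\beta^\natural\|,\ \|\beta^\mu-\beta^\natural\|\le M_0S\sqrt N,\qquad \|u\|\le M\sqrt{\mu\Delta N}, \tag{8}$$

with $M_0=M_0(\kappa,\rho)$.

*Step 2: removing one column.* Fix $j$. Let $x$ be column $j$, let $X'$ consist of the other columns, and let $P$ project onto their span. For $\nu\in\{0,\mu\}$, $c\in\mathbb R$ and $z\in\mathbb R^N$, fix $\beta_j=\beta_j^\natural-c$ and minimize

$$\tfrac12\|z-X'(\beta-\beta^\natural)_{-j}\|^2+\tfrac\rho2\|\beta\|^2+f_\nu(\beta)+\lambda\|\beta\|_1$$

over the remaining coefficients. Let $W_\nu(c,z)$ be the value of $X'(\beta-\beta^\natural)_{-j}$ at the minimizer.

As a function of $z$, this is a proximal map. So both $W_\nu$ and $z-W_\nu$ are nonexpansive. Moreover, $W_\nu$ takes values in the range of $P$ and depends on $z$ only through $Pz$. Thus, for every real $a$,

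$$x^\top[W_\nu(c,z+ax)-W_\nu(c,z)]=\vartheta a\quad\text{for some }\vartheta\le\|Px\|^2. \tag{9}$$

On the event (7), any such $\vartheta$ satisfies $\|x\|^2+\rho-\vartheta\ge m$. Indeed, $\|x\|^2-\|Px\|^2$ is at least the smallest eigenvalue of $X^\top X$.

The function $f_\nu$ is $\Lambda$-Lipschitz in coordinate $j$. Adding the strong convexity inequalities, in the fitted values, for two values of $c$ gives

$$\|W_\nu(c,z)-W_\nu(c',z)\|^2\le2\Lambda|c-c'|. \tag{10}$$

Define

$$z(c)=\sigma\varepsilon+cx,\qquad R(c)=\sigma\varepsilon-W_0(c,\sigma\varepsilon),\qquad \Psi(c,c')=W_\mu(c',z(c))-W_0(c,z(c)).$$

*Step 3: concentration.* For fixed $c$, the vector $R(c)$ is independent of $x$. The vector $\Psi(c,c')$ is not, but it is a function of $X'$ and $z(c)$. Gaussian regression gives

$$x=\frac c{N\sigma^2+c^2}\,z(c)+\tilde x,$$

where $\tilde x$ is independent of $(X',z(c))$ and has independent centered Gaussian entries of variance at most $1/N$. On the event (7), the first term has norm at most $M|c|/(\sigma\sqrt N)$.

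Cover the interval $|c|\le M_0S\sqrt N$ by a grid of spacing $\mu\Delta/S$. The number of triples $(j,c,c')$ with $c,c'$ on the grid is at most $e^{M\mathcal L}$. By a union bound, with probability at least $1-1/N$, all of them satisfy

$$|x^\top R|\le M\sqrt{\mathcal L/N}\,\|R\|,\qquad |\tilde x^\top\Psi|\le M\sqrt{\mathcal L/N}\,\|\Psi\|.$$

From now on we work on the intersection of this event with (7). By (10) and nonexpansiveness, rounding to the grid changes $R$ and $\Psi$ by at most $M\sqrt{\mu\Delta}\le MS$. Therefore, for all $j$ and all $c,c'$ in the interval,

$$|x^\top R(c)|\le M\sqrt{\mathcal L}\,\Big(\frac{\|R(c)\|}{\sqrt N}+S\Big), \tag{11}$$

$$|x^\top\Psi(c,c')|\le M\Big(\sqrt{\mathcal L}+\frac{|c|+S}\sigma\Big)\Big(\frac{\|\Psi(c,c')\|}{\sqrt N}+\sqrt{\mu\Delta}\Big). \tag{12}$$

*Step 4: the exact solution.* Put $c_0=\beta_j^\natural-\beta_j^*$. The residual is $r=y-X\beta^*=z(c_0)-W_0(c_0,z(c_0))$. Optimality in coordinate $j$ gives $|x^\top r+\rho c_0|\le S$. By (9),

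$$x^\top r+\rho c_0=x^\top R(c_0)+(\|x\|^2+\rho-\vartheta)c_0.$$

By (8), $\|R(c_0)\|\le\|r\|+\|x\||c_0|\le MS\sqrt N$. Hence (11) yields $|c_0|\le MS\sqrt{\mathcal L}$.

*Step 5: the bias.* Put $c_\mu=\beta_j^\natural-\beta_j^\mu=c_0-u_j$. Then

$$Xu=u_jx+\big[W_\mu(c_\mu,z(c_0)-u_jx)-W_\mu(c_\mu,z(c_0))\big]+\Psi(c_0,c_\mu).$$

This identity and (8) show that $\|\Psi(c_0,c_\mu)\|\le M\|u\|\le M\sqrt{\mu\Delta N}$. Taking its inner product with $x$, and using (9) and (12), we get

$$(X^\top Xu+\rho u)_j=m_ju_j+E_j,\qquad m_j\ge m,\qquad |E_j|\le M\frac S\sigma\sqrt{\mu\Delta\mathcal L}.$$

This holds for every $j$. So (6) holds with $E=\max_j|E_j|$, and Lemma 2 completes the proof. ∎

### 3.4 Convergence Rate and Time Complexity

Suppose that $g$ is $m$-strongly convex with an $L_g$-Lipschitz gradient. Algorithm 1 is the method of [8] with the standard momentum for strongly convex problems. What is new is the value of $\mu$ that can be justified.

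---

**Algorithm 1** Smoothing Proximal Gradient with Constant Momentum

**Input**: $g$, the blocks, $\lambda$, $m$, $L_g$, $\mu$.

**Initialization**: $L=L_g+\|C\|^2/\mu$ and $\beta^{(0)}=w^{(0)}=0$.

**Iterate** for $t=0,1,\dots$:

1. Compute $d=\nabla g(w^{(t)})+\sum_bC_b^\top\alpha_b(w^{(t)})$.
2. Obtain $\beta^{(t+1)}$ by soft-thresholding $w^{(t)}-d/L$ at level $\lambda/L$.
3. Set $w^{(t+1)}=\beta^{(t+1)}+\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}\,(\beta^{(t+1)}-\beta^{(t)})$.

---

**Theorem 3.** *Let $\Omega$ be order-linear.*

*(a) Let $g$ be $m$-dominant, with $\|\nabla g(0)\|_\infty\le G$. Given $\delta>0$ and $q\in(0,1]$, set $\mu=m\delta^2/(2\Delta\ln(4/q))$. If*

$$t\ge\Big(\sqrt{\frac{L_g}m}+\frac{\|C\|\sqrt{2\Delta\ln(4/q)}}{m\delta}\Big)\ln\frac{16G^2}{qm^2\delta^2}, \tag{13}$$

*then fewer than $qJ$ coordinates satisfy $|\beta_j^{(t)}-\beta_j^*|>\delta$. For $q=1/J$, none does.*

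*(b) In the setting of Theorem 2, suppose that $\kappa$ and $\rho$ are fixed and that $1/\sigma$, $S$, $\Delta$, $\|C\|$ and $\|\beta^\natural\|_\infty$ are bounded. For $\delta\le1$, let $\mu$ be a sufficiently small constant times $\delta^2/\log(2N/\delta)$. With probability $1-O(1/N)$, we have $\|\beta^{(t)}-\beta^*\|_\infty\le\delta$ after $O(\delta^{-1}\log^{3/2}(2N/\delta))$ iterations.*

*Proof.* Let $F$ be the smoothed objective. By [2, Theorem 10.42],

$$F(\beta^{(t)})-F(\beta^\mu)\le\big(1-\sqrt{m/L}\big)^t\Big(F(0)-F(\beta^\mu)+\frac m2\|\beta^\mu\|_2^2\Big).$$

The smoothed penalty is nonnegative and vanishes at zero. Strong convexity therefore gives $\frac m2\|\beta^\mu\|_2^2\le F(0)-F(\beta^\mu)\le JG^2/(2m)$. Consequently,

$$\|\beta^{(t)}-\beta^\mu\|_2^2\le\frac{2JG^2}{m^2}\,e^{-t\sqrt{m/L}}. \tag{14}$$

Under (13), the right side is at most $qJ\delta^2/8$. So fewer than $qJ/2$ coordinates of $\beta^{(t)}-\beta^\mu$ exceed $\delta/2$ in absolute value. By Theorem 1, at most $qJ/2$ coordinates of $u$ do. This proves (a).

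For (b), Theorem 2 gives $\|u\|_\infty\le\delta/2$. On the event (7), we can take $m$ and $L_g$ constant and $G=O(\sqrt N)$. Inequality (14) did not use diagonal dominance, and it gives the claim. ∎

The bound (13) contains neither $J$ nor $D$. Each iteration costs one loss gradient, one product with each of $C$ and $C^\top$, and the block projections. For graph fusion with weights at most $\gamma$, we have $\|C\|\le\gamma\sqrt{2\Delta}$. Denoising every coefficient to accuracy $\delta$ then takes

$$O\Big(\Big(1+\frac{\gamma\Delta\sqrt{\log J}}\delta\Big)\log\Big(2+\frac{JG}\delta\Big)\Big)$$

iterations, each of cost $O(J+\#\{\text{edges}\})$.

### 3.5 Summary and Discussions

The proofs combine ideas from three areas. Inequalities of the form (3) are the basis of the Bénilan–Crandall theory of completely accretive operators [4]. Integrating a differential inequality for an exponential moment is a standard route to concentration, used for example by Chatterjee [6]; here the average is over coordinates. Removing one predictor at a time is a standard device for random designs [11]. In Theorem 2, the observation noise makes the removed column nearly independent of the *difference* between the two fits. This is why the bound tends to zero with $\mu$.

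## 4 Lower Bounds and the Dichotomy

Throughout this section, $g$ is the denoising loss.

### 4.1 Prescribing the Two Solutions

We first choose two vectors $\beta^*$ and $\beta'$, and then find data that produce them. Put $u=\beta'-\beta^*$. Choose $\xi_b^*\in\partial\Omega_b(\beta^*)$, vectors $\xi_b'$, and subgradients $\zeta^*,\zeta'$ of $\lambda\|\cdot\|_1$ at $\beta^*,\beta'$. Call $\xi_b^*-\xi_b'$ the *force* of block $b$. Call variable $j$ *balanced* if

$$\sum_b(\xi_b^*-\xi_b')_j+\zeta_j^*-\zeta_j'=u_j.$$

**Lemma 3.** *(a) Suppose that $\xi_b'=C_b^\top\alpha_b(\beta')$ for all $b$ and that every variable is balanced. Then $\beta^*$ and $\beta'$ are the exact and smoothed solutions for the same data.*

*(b) Suppose that $\xi_b'\in\partial\Omega_b(\beta')$ for all $b$ and that every unbalanced variable has distance at least $\ell$ from $i$. Then there are two data vectors such that any method with fewer than $\ell$ rounds errs by at least $|u_i|/2$ at $i$ on one of them.*

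*Proof.* The optimality conditions hold for $v=\beta^*+\sum_b\xi_b^*+\zeta^*$ and $v'=\beta'+\sum_b\xi_b'+\zeta'$, respectively. These vectors agree at every balanced variable. In (b), the method therefore returns the same value at $i$ for both. ∎

In all the constructions below, these formulas give data bounded independently of $J$ and $\mu$.

### 4.2 Graph-guided Fusion

**Theorem 4.** *Let $\ell,n$ be positive integers with $\ell\le2^n$, and put $\delta=1/(4\ell)$. Each of the following holds on some graph with unit weights, maximum degree three and $J\le4\ell2^n$ vertices, with $\lambda=0$ and bounded data.*

*(a) For $\mu=1/(2n\ell^2)$, the bias is $\|u\|_\infty=\delta\ge\sqrt{\mu\log_2J/32}$.*

*(b) Entrywise error below $\delta/2$ requires at least $n\ell\ge\log_2J/(16\delta)$ rounds.*

*Proof.* Take a rooted tree with layers $0,\dots,n\ell$, in which layer $t$ has $N_t=2^{\lfloor t/\ell\rfloor}$ vertices. Thus the tree branches in two once every $\ell$ layers. We have $\sum_{s<t}N_s\le2\ell N_t$.

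Let $\beta^*=0$, and let $u$ have a common value $u_t\in[0,\delta]$ on layer $t$. Let each edge entering layer $t$ exert the force

$$z_t=\frac1{N_t}\sum_{s<t}N_su_s\in[0,\tfrac12]$$

on the parent and $-z_t$ on the child. This balances every layer except the last.

For (b), take $u_t=\delta$ and $\xi_b'=0$. The exact dual variables $z_t$ lie in $[-1,1]$, so Lemma 3(b) applies.

For (a), take $u_t=\delta(1-t/(n\ell))$. Consecutive layers differ by $\mu/2$, so each smoothed dual variable equals $\frac12$. The exact dual variables $\frac12+z_t$ are feasible. Add a second copy with all signs reversed, and identify the two last layers. On that layer $u=0$ and the forces cancel, so Lemma 3(a) applies.

Finally, $\delta^2=\mu n/8$ and $\log_2J\le4n$. ∎

### 4.3 General Penalties

A *template* is a seminorm $T(x)=\max_{\alpha\in\mathcal Q}\alpha^\top Ax$ on $\mathbb R^k$, where $\mathcal Q$ is as in Section 2 and $A$ has full row rank. Every seminorm has such a form, with $A$ a multiple of the identity. A *copy* of $T$ is a block $wT(\beta_{j_1},\dots,\beta_{j_k})$ with distinct indices and $0<w\le1$. It is smoothed using $\mathcal Q$ and $wA$.

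**Theorem 5 (Dichotomy).** *Let $T$ be a template.*

*(a) Suppose that $T$ is order-linear. Every sum of copies of $T$ and unit-weight fusion edges has $\|u\|_\infty\le\sqrt{\mu\Delta\ln(2J)/2}$. For bounded overlap and data, $O(\delta^{-1}\sqrt{\log 2J}\,\log(2J/\delta))$ rounds give entrywise accuracy $\delta\le1$.*

*(b) Suppose that $T$ is not order-linear. There are constants $\delta,c>0$, and bounds on the overlap and the data, all depending only on $T$, such that:*

- *(i) For every $\mu\in(0,\frac12]$, some sum of copies of $T$, with $\lambda=1$ and $J\le\mu^{-c}$, has $\|u\|_\infty\ge\delta$ for some data.*
- *(ii) For every integer $\ell\ge2$, some sum of copies of $T$ and unit-weight fusion edges, with $\lambda=0$ and $J\le\ell^c$, requires $\ell$ rounds for entrywise error below $\delta/2$.*

*Proof.* Part (a) follows from Theorems 1 and 3. For (b), we show that a failure of linearity provides a lever. It sustains a large displacement of one variable using strictly smaller displacements of others.

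*Step 1: the lever.* After relabeling, $T$ is not linear on the open chamber $\mathcal C=\{s_1x_1>\dots>s_kx_k>0\}$. Let $r$ be the first index for which $\partial_rT$ is not almost everywhere constant on $\mathcal C$. For $i<r$, let $c_i$ be the constant value of $\partial_iT$.

Since $\mathcal C$ is convex, $T(x)-\sum_{i<r}c_ix_i$ depends on $x\in\mathcal C$ only through $(x_r,\dots,x_k)$. It is positively homogeneous in these variables. This forces $r<k$. Shrinking these variables to zero also shows that

$$T(x^\circ)=\sum_{i<r}c_ix_i,\qquad\text{where }x^\circ=(x_1,\dots,x_{r-1},0,\dots,0).$$

Hence the convex set

$$\mathcal F=\{d\in\partial T(0):d_i=c_i\text{ for all }i<r\}$$

is contained in $\partial T(x^\circ)$ for every $x\in\mathcal C$. It contains every subgradient of $T$ at every point of $\mathcal C$.

Choose points of differentiability $x^+,x^-\in\mathcal C$ whose gradients $d^\pm$ satisfy $a=|d_r^+-d_r^-|>0$. Put

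$$\tau=\max_\pm|x_{r+1}^\pm/x_r^\pm|<1,\qquad \Lambda_T=\max_iT(e_i),\qquad B=\lceil8\Lambda_T/a\rceil.$$

Let $\Gamma(y)=A^\top\alpha$, where $\alpha$ is the projection of $Ay$ onto $\mathcal Q$. The smoothed gradient of a unit-weight copy at $y$ is $\Gamma(y/\mu)$. The projection inequality gives $\Gamma(y)\in\partial T(y-A^\dagger\alpha)$, where $A^\dagger$ is a right inverse of $A$. Consequently $\Gamma(sx^\pm)$ lies in $\mathcal F$ for large $s$, and it tends to $d^\pm$ as $s\to\infty$. Fix $M$ such that

$$\Gamma(sx^\pm)\in\mathcal F\quad\text{and}\quad|\Gamma(sx^\pm)_r-d_r^\pm|\le a/2\qquad\text{whenever }s|x_r^\pm|\ge M.$$

Since $|d_r^\pm|\le T(e_r)$, we have $T(e_r)>0$. Fix $w_0\in(0,1]$ with $w_0\Lambda_T\le1$ and $w_0M\|A\|^2\le T(e_r)/2$. Set

$$\delta=\min\{a/4,\ w_0T(e_r)/4,\ 1/3\}.$$

*Step 2: growing a tree.* An *open* variable $j$ has $\beta_j^*=0$ and $0<|u_j|\le\delta$. Its *demand* $f$ is the additional force needed to balance it. We maintain $|f|\le2\delta$. Initially there is one open variable, the root, with $u_j=f=\delta$.

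Suppose that $j$ is open and $|u_j|\ge M\mu$. Attach $B$ unit-weight copies of $T$, each with $j$ in position $r$ and new variables elsewhere. For a choice of sign made below, put $t=u_j/x_r^\pm$. On each copy, set

$$\beta'=tx^\pm,\qquad \beta^*=t(x^\pm)^\circ.$$

Write $\Gamma=\Gamma(|t|x^\pm/\mu)$. The smoothed gradient is $\xi'=\operatorname{sign}(t)\Gamma$. For $\theta\in[0,1]$, the vector

$$\xi^*=\operatorname{sign}(t)\big(\Gamma+\theta(d^\mp-\Gamma)\big)$$

is a subgradient at $\beta^*$, by Step 1.

At $\theta=1$, the force on $j$ has magnitude at least $a/2$. Its sign is opposite for the two choices $x^\pm$, because $x_r^+$ and $x_r^-$ have the same sign. We can thus make this force equal to $f/B$, with $\theta\le2|f|/(Ba)\le1$. This balances $j$.

A new variable in a position $i<r$ has zero displacement and receives zero force, so it is balanced. A new variable in a position $i>r$ becomes open. Its displacement has magnitude at most $\tau|u_j|$. It receives a force of magnitude at most $2\Lambda_T\theta\le|f|/2\le\delta$, so its demand is at most $2\delta$ in absolute value. For all these variables we take $\zeta_j^*=\zeta_j'=\lambda\operatorname{sign}(\beta_j')$.

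*Step 3: proof of (i).* After $O(\log(1/\mu))$ levels, every open variable has $|u_j|<M\mu$. Attach to it one copy of weight $w_0$, with $j$ in position $r$. Let the other variables of this copy be new, and zero in both $\beta^*$ and $\beta'$.

The smoothed gradient of this copy has norm at most $w_0^2\|A\|^2M\le w_0T(e_r)/2$. Its exact subdifferential is $w_0\partial T(0)$, whose $r$-th coordinates fill $[-w_0T(e_r),w_0T(e_r)]$. So it can meet any demand of size at most $2\delta$. Each new variable receives a force of magnitude at most $2w_0\Lambda_T\le2$. With $\lambda=1$, this is cancelled by a choice of $\zeta_j^*,\zeta_j'\in[-1,1]$.

All variables are now balanced. The overlap is at most $B+1$, and $J\le\mu^{-O(1)}$. Lemma 3(a) proves (i).

*Step 4: proof of (ii).* Run Step 2 with $\lambda=0$ and with the exact gradient $d^\pm$ in place of $\Gamma$. No lower bound on $|u_j|$ is then needed. Stop when every open variable has $|u_j|\le\delta/\ell$, which takes $O(\log\ell)$ levels.

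Attach a path of $\ell$ fusion edges to each open variable $j$. Along it, set $\beta^*=0$, $\beta'=u_j$ and $\xi_b'=0$. Let the $i$-th edge exert the force $f+(i-1)u_j$ on its near end, and the opposite force on its far end. This is feasible because the magnitude is at most $3\delta\le1$. Only the last vertices of the paths remain unbalanced. Lemma 3(b) proves (ii). ∎

For a single row, $T(x)=|a^\top x|$ is order-linear exactly when $a$ is a multiple of $e_i$ or $e_i\pm e_j$. So, among the row patterns of the generalized penalties $\|C\beta\|_1$ in [8, Remark 1], only lasso and signed fusion rows have subpolynomial bias under every bounded-overlap arrangement.

### 4.4 Overlapping Group Lasso

For Euclidean norms, the lever can be made almost lossless.

**Theorem 6.** *Let $0<\delta\le1/1300$, and let $n$ be a positive multiple of three. Each of the following holds for some overlapping group lasso with groups of size at most two, overlap three, weights at most one, $\lambda=0$ and bounded data.*

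*(a) For $\mu=40\delta^22^{-n}$ and $J=2^{n+1}-1$, the bias is $\|u\|_\infty=\delta\ge\sqrt{\mu D/60}$, where $2D$ is the number of groups.*

*(b) For $\ell=2^{n/3}$ and some $J\le2\ell^4$, entrywise error below $\delta/2$ requires $\ell\ge(J/2)^{1/4}$ rounds.*

By (5), $\|u\|_2\le\sqrt{\mu D/2}$ always holds. So (a) is sharp up to a constant.

*Proof.* Let $\beta^*=0$. The variables form a rooted tree, and each parent–child pair is a unit-weight group.

Suppose that the child's value of $u$ is $\tau\in[\frac12,1]$ times the parent's positive value. The gradient of the group norm at $u$ is then $\alpha=(1,\tau)/\sqrt{1+\tau^2}$. For $0\le\phi\le1/13$, put $\phi'=(\phi+13\phi^2)/\tau\le4\phi$. We have

$$\|\alpha+(\phi,-\phi')\|_2^2\le1-\tfrac{26}{\sqrt2}\phi^2+17\phi^2\le1. \tag{15}$$

So the group can exert the force $\phi$ on the parent and $-\phi'$ on the child.

Take a complete binary tree of depth $n$. Let $s=2^{-1/3}$, and put $u=\delta s^{2t}$ at depth $t$, so that $\tau=s^2$. Split each demand equally between the two child groups. The demands satisfy $f_0=\delta$ and

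$$0<f_{t+1}\le\delta s^{2t+2}+s(f_t+13f_t^2).$$

For $y_t=f_t/(\delta s^t)$, this reads $y_{t+1}\le y_t+s^{t+1}+13\delta s^ty_t^2$. Since $\sum_{t\ge0}s^t<5$, induction gives $y_t\le5+5\cdot1300\delta\le10$. In particular, (15) applies at every step.

For (a), give each leaf a singleton group of weight $2f_n\le1$. Its smoothed dual variable is

$$2f_n\delta s^{2n}/\mu\le20\delta^22^{-n}/\mu=\tfrac12.$$

Choose the exact dual variable to be larger by $\frac12$. This supplies the force $f_n$. Every pair group has norm at least $\delta s^{2n}\ge\mu$ at $u$, so its smoothed gradient equals its exact gradient. Lemma 3(a) applies. There are fewer than $3\cdot2^n$ groups, so $\mu D\le60\delta^2$.

For (b), attach instead a path of $\ell$ pair groups to each leaf. Keep $u=\delta s^{2n}=\delta/\ell^2$ along it, so that $\tau=1$. The demand starts at no more than $10\delta/\ell$ and changes by $f\mapsto f+13f^2+\delta/\ell^2$. As long as $f\le20\delta/\ell$, inequality (15) applies and each step adds at most $5\delta/\ell^2$. Hence $f\le15\delta/\ell$ along the whole path. Lemma 3(b) applies, and $J\le2\ell^3+\ell^4\le2\ell^4$. ∎

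## 5 Related First-order Optimization Methods

The analyses of smoothing [8, 18] and its continuation variants [12, 21] bound the objective. Accelerated dual and primal–dual methods [3, 5] bound the Euclidean distance to the solution by $O(\|C\|\sqrt D/t)$. Converting either kind of bound into an entrywise guarantee costs a power of $J$. Table 1 compares the results.

Table 1: Iterations for entrywise denoising accuracy $\delta$, with bounded block size, overlap, weights and data.

| Method | Graph-guided fusion | Overlapping $\ell_1/\ell_2$ groups |
|---|---|---|
| Smoothing, as analyzed in [8] | $O(J/\delta^2)$ | $O(J/\delta^2)$ |
| Accelerated dual or primal–dual [3, 5] | $O(\sqrt J/\delta)$ | $O(\sqrt J/\delta)$ |
| Algorithm 1, Theorem 3 | $O(\delta^{-1}\sqrt{\log J}\log(J/\delta))$ | not covered |
| Any local method, Theorems 4 and 6 | $\Omega(\delta^{-1}\log J)$ for large $J$ | $\Omega(J^{1/4})$ for small constant $\delta$ |

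The closest results we know concern graph orientations. Sawlani and Wang [19] use a ball-growing argument to show that an orientation that is nearly balanced on every edge has nearly optimal maximum load. Christiansen, van der Hoog and Rotenberg [9] obtain a multiplicative guarantee for every vertex, with a distributed algorithm whose round bound is quadratic in the inverse accuracy. The optimal loads solve a special fusion denoising problem, so these arguments are precursors of Theorem 1. They do not treat general signed penalties, regression losses or the converse. For the same load problem, the accelerated bound of Harb, Quanrud and Chekuri [13] grows polynomially with the number of edges.

Area convexity [14, 20] gives logarithmic dependence on the dimension for box–simplex games. It controls an objective such as the largest load, rather than the distance of each coefficient from the solution.

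Flow algorithms solve the proximal problems for $\ell_\infty$ groups and graph fusion to high accuracy [7, 17], and they have a better dependence on $\delta$. They are not local, and our lower bounds do not apply to them.

## 6 Multi-task and Bounded-growth Extensions

**[1] Multi-task Graph-guided Fusion.** In the multi-task model of [8], a graph on $K$ tasks is applied to each of the $J$ rows of the coefficient matrix. This penalty is order-linear, and its overlap is the maximum degree of the task graph. The Hessian of the loss is $I_K\otimes X^\top X$. Corollary 1 therefore holds for every design, with $JK$ in place of $J$. Theorems 1 and 3(a) hold in the same way when $X^\top X$ is diagonally dominant with margin $m$.

**[2] Structures of Bounded Growth.** The constructions in Section 4 use branching. When neighborhoods grow slowly, the dependence of the bias on $J$ disappears.

**Proposition 1.** *Take the denoising loss. For a variable $i$ and $\eta>0$, put $V=\sum_je^{-\eta\operatorname{dist}(i,j)}$. For every penalty of the form (1),*

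$$|u_i|\le\sqrt V\big(2\Lambda\eta+\tfrac12\sqrt{\mu\Delta}\big).$$

*If the penalty is order-linear, then also*

$$|u_i|\le2\Lambda\eta+\sqrt{\tfrac12\mu\Delta\ln(2V)}.$$

*Proof.* Let $\pi_j=e^{-\eta\operatorname{dist}(i,j)}$ and $\pi_b=\min_{j\in S_b}\pi_j$. Then $0\le\pi_j-\pi_b\le\eta\pi_j$ for $j\in S_b$. For an odd nondecreasing $p$, pair (4) with the vector $(\pi_jp(u_j))_j$. Since $\sum_b|(\xi_b^*-\xi_b)_j|\le2\Lambda$, this gives

$$\sum_j\pi_ju_jp(u_j)\le\sum_b\pi_b(\xi_b^*-\xi_b)^\top p(u)+2\Lambda\eta\sum_j\pi_j|p(u_j)|.$$

Take $p$ to be the identity, and put $U^2=\sum_j\pi_ju_j^2\ge u_i^2$. Lemma 1 and the Cauchy–Schwarz inequality give $U^2\le\mu\Delta V/4+2\Lambda\eta\sqrt V\,U$. This proves the first bound.

For the second, take $p(t)=\sinh(\theta t)$ and $Z=\sum_j\pi_j\cosh(\theta u_j)$. Then $Z'\le(2\Lambda\eta+\mu\Delta\theta/4)Z$, with $Z(0)=V$ and $Z\ge\frac12e^{\theta|u_i|}$. Integrate and optimize over $\theta$. ∎

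Take $\eta=\sqrt\mu$ and bounded weights. For fusion on a grid of fixed dimension, the bias is $O(\sqrt{\mu\log(1/\mu)})$ as $\mu\to0$, uniformly in the size of the grid. For a chain of bounded groups in which only consecutive groups overlap, $V=O(1/\eta)$ and the bias is $O(\mu^{1/4})$ at every length. This is the group structure used in the experiments of [8].

## 7 Conclusions

For denoising with bounded overlap, the worst-case entrywise cost of smoothing is either logarithmic or polynomial in the problem size, and order-linearity decides which. For graph-guided fusion, an almost fixed smoothing parameter is justified and gives a nearly optimal local method. For general overlapping $\ell_1/\ell_2$ groups, the original scaling $\mu\propto1/D$ is necessary.

Three questions remain open here. A factor $\sqrt{\log J}$ separates Theorems 3 and 4. The local complexity of the overlapping group lasso lies between $J^{1/4}$ and $J^{1/2}$. Finally, Theorem 2 does not cover correlated designs or graphs estimated from the same data.
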